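# The Limits of Loss Tuning for Imbalanced Linear Classification with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments with $\alpha$-loss suggest that $\alpha>1$ protects a classifier from outliers and that $\alpha<1$ protects it from class imbalance. We determine how much protection is possible when both are present. We consider affine scores that minimize the unweighted population risk, features in the unit ball, and classes that are separated with margin $\gamma$ except for a fraction $\epsilon\le1/4$ of each. Let $c=2\gamma/(1+\gamma)$. In the worst case over such distributions and all class priors, the ranking error (one minus AUC) equals $1$ for every $\alpha\ge1$. For fixed $\gamma$ and $\alpha<1$ it has order $\epsilon^{\mu c}/\log(1/\epsilon)$, where $\mu=\min\{\alpha,1-\alpha\}/\max\{\alpha,1-\alpha\}$. We then show that no continuous, nonincreasing, nonnegative margin-based loss improves on $\alpha=1/2$ by more than a factor depending on $\gamma$. This holds for non-convex losses and for losses chosen with knowledge of $\gamma$ and $\epsilon$. Finally, when both class priors are at least $\epsilon^\xi$, we find the error exponent of every $\alpha$-loss as $\epsilon\to0$. The best choice jumps from $\alpha\ge1$ to $\alpha=1/2$ at $\xi=1-c$.

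## 1 Introduction

A surrogate loss decides how much influence each example has on the learned classifier. Mislabeled examples should have little influence, while examples from a rare class should have a great deal. Both kinds tend to receive negative margins during training, so a loss that sees only the margin has difficulty treating them differently.

The $\alpha$-loss family makes this tension explicit. It originates in the work of Liao et al. [3] and was extended to $\alpha\in(0,\infty]$ by Sypherd et al. [1]. Their experiments favor $\alpha>1$ under label noise and $\alpha<1$ under class imbalance, and they leave a precise account of the gains for $\alpha<1$ as future work. We give a worst-case account for linear models with an intercept and no norm constraint. We also determine how much could be gained by leaving the family.

**Our Contributions:** We assume that the features lie in the unit ball and that a hyperplane has margin $\gamma$ on all but a fraction $\epsilon\le1/4$ of each class. We study the ranking error of minimizers of the unweighted population risk. Write $c=2\gamma/(1+\gamma)$.

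1. We find the worst-case error of every $\alpha$-loss over all class priors, up to factors depending only on $\gamma$. It tends to zero with $\epsilon$ if and only if $\alpha<1$.

2. For every continuous, nonincreasing, nonnegative loss, we construct a distribution with at most 14 atoms on which risk minimization can incur error $\Omega_\gamma(\epsilon^c/\log(1/\epsilon))$. Its class prior depends on the loss. The exponential loss, $\alpha=1/2$, matches this bound, including the logarithm.

3. When both priors are at least $\epsilon^\xi$, we compute the error exponent for every $\alpha$ and every $\xi>0$. No $\alpha$ in $(0,1/2)\cup(1/2,1)$ attains the best exponent in the family for any $\xi$.

### 1.1 Related Work

The closest results concern infinite imbalance. Owen [4] showed that, in this limit, logistic regression depends on the rare class only through its mean. Glasserman and Li [5] obtained limits for a broad class of convex losses. They showed that exponential tails retain more information about the rare class and interpreted the limits through exponentially tilted distributions. These works describe the limiting coefficients for given data. Our upper bounds use the same matching of tilted means, but at arbitrary priors, to control the error.

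Our criterion is adapted from Ben-David et al. [6], who compare losses by the worst misclassification error of their minimizers when the margin error is $\epsilon$. They prove a lower bound of order $\min\{1,\epsilon/\gamma\}$ for convex losses, matched by the hinge loss; see also Long and Servedio [7]. For ranking under arbitrary imbalance, we find that the optimal rate is a fractional power of $\epsilon$, that the optimal loss changes, and that non-convexity does not help. The device of making a minimizer sacrifice clean points follows the spirit of [8].

Kotłowski et al. [9] and Agarwal [10] bound ranking regret by surrogate regret relative to the best measurable score. That surrogate regret need not be small for the best affine score. The connection between exponential loss and ranking is known [11], and the standard exponential bound on ranking error already gives $O(\epsilon^c)$ at $\alpha=1/2$. The journal version [2] of [1] gives further experiments on imbalance. To our knowledge, the sharp rates and the lower bound over all monotone losses are new.

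## 2 $\alpha$-loss and Imbalanced Binary Classification

Let $X$ lie in the unit ball of $\mathbb R^d$, let $Y\in\{-1,1\}$, and let $\pi=\mathbb P[Y=1]\in(0,1)$. We write $P_\pm$ for the class-conditional distributions. A *score* is an affine function $f(x)=\langle\theta,x\rangle+\theta_0$. A *loss* is a continuous nonincreasing function $\ell:\mathbb R\to[0,\infty)$. Its risk is $R(f)=\mathbb E[\ell(Yf(X))]$, and $R^*=\inf_fR(f)$.

**Definition 1 ([1, 2]).** With $\sigma(z)=(1+e^{-z})^{-1}$, the margin-based $\alpha$-loss is
$$\ell^\alpha(z)=\frac{\alpha}{\alpha-1}\left(1-\sigma(z)^{1-1/\alpha}\right),$$
with limits $\ell^1(z)=-\log\sigma(z)$ and $\ell^\infty(z)=\sigma(-z)$. In particular, $\ell^{1/2}(z)=e^{-z}$.

The decision threshold can be corrected after training, so we evaluate a score by its ranking error. For independent $X_\pm\sim P_\pm$, this is
$$\operatorname{err}(f)=\mathbb P[f(X_-)>f(X_+)]+\tfrac12\mathbb P[f(X_-)=f(X_+)].$$
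For every threshold $t$,
$$\operatorname{err}(f)\le P_+[f\le t]+P_-[f>t].\tag{1}$$
Our lower bounds therefore also apply to the sum of the two class-wise error rates at every threshold.

**Definition 2.** Let $\gamma\in(0,1)$ and $\epsilon\in(0,1/4]$. The class $\mathcal P(\gamma,\epsilon)$ consists of the distributions, in any dimension, for which some $h(x)=\langle\theta^*,x\rangle$ with $\|\theta^*\|=1$ satisfies
$$P_+[h<\gamma]\le\epsilon,\qquad P_-[h>-\gamma]\le\epsilon.$$
Examples with $yh(x)<\gamma$ are *outliers*, and the others are *clean*.

The infimum $R^*$ need not be attained. We therefore work with *minimizing sequences*, that is, scores $f_n$ with $R(f_n)\to R^*$.

**Definition 3.** Let $W_{\pi_0}(\ell)$ be the supremum of $\limsup_n\operatorname{err}(f_n)$ over all distributions in $\mathcal P(\gamma,\epsilon)$ with $\min\{\pi,1-\pi\}\ge\pi_0$ and all their minimizing sequences. Let $W(\ell)=W_0(\ell)$.

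The map $(X,Y)\mapsto(-X,-Y)$ preserves the problem, so we may assume $\pi\le1/2$ when convenient. Throughout,
$$c=\frac{2\gamma}{1+\gamma},\qquad L=\log\frac1\epsilon,\qquad \Psi(x)=\frac{e^{-x}}{1+x}.$$

## 3 Main Results

### 3.1 The Worst-Case Error of $\alpha$-loss

Our first result separates $\alpha<1$ from the rest of the family.

**Theorem 1.** *If $\alpha\in[1,\infty]$, then $W(\ell^\alpha)=1$. If $\alpha\in(0,1)$ and $\mu=\min\{\alpha,1-\alpha\}/\max\{\alpha,1-\alpha\}$, then*
$$\frac{(1-c)^2}{110}\,\Psi(\mu cL)\ \le\ W(\ell^\alpha)\ \le\ \frac{37}{1-c}\,\Psi(\mu cL).$$

The proof is in Appendix B and uses constructions from Appendix A. Under strong imbalance, the two classes are governed by opposite tails of the loss. For $\alpha<1$ both tails are exponential, and $\mu$ is the smaller rate divided by the larger.

### 3.2 A Lower Bound for Every Monotone Loss

We now ask whether another loss can improve on $\alpha=1/2$. The following averaging lemma explains why an exponential tail is extremal. We apply it to the location at which a loss has slope $e^s$, which is linear in $s$ for the exponential loss.

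**Lemma 1.** *Let $V:\mathbb R\to\mathbb R$ be nondecreasing with $V(s)\to-\infty$ as $s\to-\infty$. Let $(\nu_i)$ be a finite probability vector and let $\sum_i\nu_id_i<0$. Then $\sum_i\nu_iV(s+d_i)<V(s)$ for some $s$.*

**Theorem 2.** *Every continuous nonincreasing $\ell:\mathbb R\to[0,\infty)$ satisfies*
$$W(\ell)\ \ge\ \frac{(1-c)^3}{2304}\,\Psi(cL).$$
*The bound is witnessed by a distribution with at most 14 atoms. If $\ell$ does not attain its infimum, every minimizing sequence for that distribution eventually has at least this error. If $\ell$ attains its infimum, or if $\liminf_{t\to\infty}\ell(-t)/t<\infty$, the factor $\Psi(cL)$ can be omitted.*

Both statements are proved in Appendix C. For strictly decreasing losses, the conclusion also covers minimization over a parameter ball of any sufficiently large radius. Combining Theorems 1 and 2 gives the minimax rate.

**Corollary 1.** *With the infimum taken over all losses as in Theorem 2,*
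$$\inf_\ell W(\ell)\ \asymp\ W(\ell^{1/2})\ \asymp\ \frac{\epsilon^c}{1+c\log(1/\epsilon)}.$$
*The implied constants depend only on $\gamma$, and they are absolute for $\gamma\le1/3$.*

For small $\gamma$, an outlier fraction of only $e^{-1/\gamma}$ thus forces constant worst-case error on every such loss. This is the cost of ignoring the prior. If each class is weighted by its inverse prior, the $\ell^\infty$-risk of $sh$ is at most $2\epsilon+o(1)$ as $s\to\infty$. By (1), minimizing that weighted risk gives error at most $4\epsilon$.

### 3.3 Bounded Imbalance and the Choice of $\alpha$

We next quantify how much imbalance is needed before $\alpha<1$ becomes preferable.

**Theorem 3.** *Fix $\alpha$, $\gamma$ and $\xi>0$. As $\epsilon\to0$, we have $W_{\epsilon^\xi}(\ell^\alpha)=\epsilon^{E(\alpha,\xi)+o(1)}$. For $\alpha\ge1$, the exponent is $E=[1-\xi]_+$. For $\alpha<1$, put $q=1/\alpha-1$. If $1/2\le\alpha<1$, then*
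$$E=(1+q)\max\left\{\frac{\xi+qc}{1+q},\ \frac{\xi+c}{2},\ \frac{\xi+c}{1+q+c(1-q)},\ \frac{q\xi+c}{2q+c(1-q)}\right\}-\xi.\tag{2}$$
*If $\alpha<1/2$, then*
$$E=\frac cq\left(1+\frac{(q-1)[c-q\xi]_+}{2q+c(1-q)}\right).\tag{3}$$

**Corollary 2.** *For every $\xi>0$, $\max_\alpha E(\alpha,\xi)=\max\{1-\xi,c\}$. No $\alpha\in(0,1/2)\cup(1/2,1)$ attains this maximum.*

The proofs are in Appendix D.

## 4 Illustration of Results

Table 1 evaluates the exponents for $\gamma=1/3$, so that $c=1/2$. Larger entries mean smaller error.

Table 1: Worst-case error exponents, to three decimals.

| $\alpha$ | $\xi=1/4$ | $\xi=1/2$ | $\xi=1$ | All priors |
|---|---|---|---|---|
| $1/3$ | 0.250 | 0.250 | 0.250 | 0.250 |
| $1/2$ | 0.500 | **0.500** | **0.500** | **0.500** |
| $2/3$ | 0.500 | 0.400 | 0.286 | 0.250 |
| $4/5$ | 0.554 | 0.393 | 0.154 | 0.125 |
| $\ge1$ | **0.750** | **0.500** | 0 | 0 |

Mild imbalance favors $\alpha\ge1$. Once the rare class can be as rare as the outliers ($\xi\ge1$), every $\alpha<1$ has a better exponent than log-loss. This agrees in direction with the experiments of [1]. Those experiments mostly select values between $1/2$ and $1$, but they measure the accuracy of neural networks on particular datasets, which Corollary 2 does not address.

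## 5 Concluding Remarks

For worst-case ranking by affine scores, the benefit of $\alpha<1$ under imbalance has an exact order. Over all priors, $\alpha$-loss already contains a loss of optimal order among continuous monotone losses. The prior in Theorem 2 depends on the loss, and we give no lower bound on it. The best exponent over all losses at a fixed finite $\xi$ remains open, as do finite-sample versions of these results.

# Appendices

## A Constructions

A *block* is a finite set of labeled atoms with coefficients $\nu_i>0$ that sum to one within each class. Some atoms of one class are *marked*, and their coefficients sum to a number $\kappa\in(c,1)$. A vector $(f_i)$ is *admissible* if
$$\sum_{y_i=-1}\nu_if_i=\sum_{y_i=1}\nu_if_i.\tag{4}$$

**Lemma 2.** *The atoms of finitely many blocks can be placed in a unit ball so that only marked atoms are outliers, and so that the value vectors of affine scores are exactly the vectors admissible in each block.*

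*Proof.* The admissible vectors form a linear space containing $\mathbf 1$. Set $h_i=y_i\gamma$ on unmarked atoms and $h_i=-y_i\gamma(2-\kappa)/\kappa$ on marked atoms. Then $h$ satisfies (4), and $|h_i|<1$ because $\kappa>c$. Complete $\mathbf 1,h$ to a basis with vectors $k^2,\dots,k^d$. Scale these so that every $x_i=(h_i,k^2_i,\dots,k^d_i)$ has norm at most one, and let $\theta^*$ be the first coordinate vector. ∎

We specify distributions by assigning weights to the atoms and normalizing. Different blocks can be optimized independently.

For $\alpha\le1$, let $q=1/\alpha-1$, $m=\min\{1,q\}$ and $M=\max\{1,q\}$, so that $\mu=m/M$. Define $v=-(\ell^\alpha)'$ and $u(t)=v(-t)$. Explicitly,
$$u(t)=e^t(1+e^t)^{q-1},\qquad v(t)=e^{-qt}(1+e^t)^{q-1}.\tag{5}$$

**Lemma 3.** *Let $\alpha\le1$ and let $(t_i)$ be admissible for a block. Give negative atoms weight $\nu_i/u(t_i)$ and positive atoms weight $\nu_i/v(t_i)$. Then the values of every minimizing sequence converge to $(t_i)$.*

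*Proof.* The risk is strictly convex in the value vector. Its gradient at $(t_i)$ is proportional to $(-y_i\nu_i)$, which is orthogonal to all admissible vectors. Hence $(t_i)$ is the unique minimizer, and convexity in finite dimension gives convergence. ∎

**Lemma 4.** *Let $\ell>0$ be a loss with infimum $0$ and supremum $K<\infty$. Suppose that $\delta,\pi\in(0,1)$ and $t\in\mathbb R$ satisfy*
$$\pi\delta K<\min\{(1-\pi)\epsilon\,\ell(-t)/2,\ \pi\ell(t)\}.\tag{6}$$
*Then some five-atom distribution in $\mathcal P(\gamma,\epsilon)$ with prior $\pi$ forces every minimizing sequence eventually to have error at least $(1-\epsilon)\delta$.*

*Proof.* Take negative atoms with values $a,o$ and coefficients $1-\kappa,\kappa$, the second one marked. Take positive atoms with values $b,b'$ and coefficients $\kappa,1-\kappa$. Then (4) reads
$$\kappa(b-o)=(1-\kappa)(a-b').$$
Give $a,o,b,b'$ the class-conditional masses $1-\epsilon,\ \epsilon/2,\ 1-\delta,\ \delta$. Put the remaining negative mass $\epsilon/2$ at the location of $b'$.

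Letting $a=o\to-\infty$ and $b\to\infty$ shows that $R^*\le\pi\delta K$. Now suppose $b'\ge a$, so that $b\le o$. Either $\max\{o,b'\}\ge t$, or both $b$ and $b'$ are below $t$. In both cases the risk is at least the right side of (6). Every minimizing sequence therefore eventually has $b'<a$. ∎

For any $\delta<1$, we can satisfy (6) by choosing $t$ with $\ell(t)>\delta K$ and then taking $\pi$ small.

## B Proof of Theorem 1

### B.1 Lower bounds

For $\alpha>1$, Lemma 4 gives $W\ge1-\epsilon$. Since $\mathcal P(\gamma,\epsilon')\subset\mathcal P(\gamma,\epsilon)$ for $\epsilon'<\epsilon$, it follows that $W=1$.

For $\alpha\le1$, take $\kappa\in(c,1)$ and $\rho\in(0,1)$, and put
$$\Lambda=\frac1M\log\frac1{(1-\kappa)\epsilon},\qquad G=\frac{\kappa\Lambda+\rho/M}{1-\rho}.$$
Use negative values $T,\ T+\Lambda$ with coefficients $1-\kappa,\kappa$, the second atom marked. Use positive values $T-1/M,\ T+G$ with coefficients $\rho,1-\rho$. These values are admissible, so Lemma 3 applies.

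Let $T\to-\infty$ if $q\le1$, and let $T\to\infty$ otherwise. By (5), the class-conditional masses converge to those obtained with $u(t)=e^{Mt}$ and $v(t)=e^{-mt}$. The odds of the marked atom within its class tend to $\kappa\epsilon<\epsilon$. The odds of the lower positive atom tend to
$$y=\frac{\rho}{1-\rho}\,e^{-m(G+1/M)}.$$
That atom lies below the clean negative atom, so $W\ge(1-\epsilon)y/(1+y)$.

If $\alpha=1$, then $m=0$. Letting $\rho\to1$ and decreasing $\epsilon$ as above gives $W=1$.

If $\alpha<1$, let $\kappa\downarrow c$, and take $x=\mu cL$ and $\rho=1/(2+2x)$. Since $1/(1-\rho)\le1+2\rho\le2$,
$$m(G+1/M)\le x+3+2\log\frac1{1-c}.$$
Hence $(1-c)^2\Psi(x)/(2e^3)\le y\le1$, and $W\ge3y/8\ge(1-c)^2\Psi(x)/110$.

### B.2 Upper bound

Let $\alpha<1$. By (1),
$$\operatorname{err}(f)\le\frac{R(f)}{\min\{\pi,1-\pi\}\,\ell^\alpha(0)},\tag{7}$$
so we may assume $R^*>0$. We have $-(\log v)'(t)=q\sigma(-t)+\sigma(t)\in[m,M]$. Consequently,
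$$(\log u)'\in[m,M],\qquad m\ell^\alpha\le v\le M\ell^\alpha,\qquad(\ell^\alpha)''\le M^2\ell^\alpha.\tag{8}$$

**Lemma 5.** *Let $\alpha<1$, let the distribution belong to $\mathcal P(\gamma,\epsilon)$ with $R^*>0$, and let $(f_n)$ be minimizing. For each $n$ there are a score $g$ with $\operatorname{err}(g)=\operatorname{err}(f_n)$ and numbers $a,b$ such that*
$$r_-=u(g)/u(a),\qquad r_+=v(g)/v(b)$$
*are densities of probability measures $Q_\pm$ with respect to $P_\pm$. Put $w_-=g-a$ and $w_+=b-g$, and let $\kappa_\pm$ be the $Q_\pm$-mass of the outliers. As $n\to\infty$:*

*(i) $(1-\pi)u(a)=\pi v(b)$;*

*(ii) $\kappa_-+\kappa_+\ge c-o(1)$;*

*(iii) $b-a\ge\mathbb E_{Q_-}[w_-]_++\mathbb E_{Q_+}[w_+]_+-\frac2{em}-o(1)$.*

*Proof.* Write $f=f_n$ and choose $\eta\to0$ with $\eta>R(f)-R^*$. Let $g=\tau f+\beta$ minimize the risk over $\tau\in[1/2,1]$ and $\beta\in\mathbb R$. The minimum exists because the risk is coercive in $\beta$. Define $a,b$ by $u(a)=\mathbb E_{P_-}u(g)$ and $v(b)=\mathbb E_{P_+}v(g)$.

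Optimality in $\beta$ gives (i). By (8), the common value $Z$ in (i) satisfies $2Z\ge mR^*>0$. The derivative of $R$ at $g$ in a direction $k$ is $Z(\mathbb E_{Q_-}k-\mathbb E_{Q_+}k)$.

By (8), the second derivative of $s\mapsto R(g+sh)$ on $[0,1]$ is at most $M^2e^MR(g)$. Taking $s=\sqrt\eta$ and using $R(g+sh)\ge R(g)-\eta$ gives $\mathbb E_{Q_+}h-\mathbb E_{Q_-}h\le o(1)$. The left side is at least $2\gamma-(1+\gamma)(\kappa_-+\kappa_+)$. This proves (ii).

If $\tau>1/2$, the derivative in the direction $f$ is nonpositive. If $\tau=1/2$, convexity bounds the derivative in the direction $f-g=g-2\beta$ by $\eta$. In both cases $\mathbb E_{Q_-}g-\mathbb E_{Q_+}g\le\eta/Z$, that is,
$$b-a\ge\mathbb E_{Q_-}w_-+\mathbb E_{Q_+}w_+-o(1).$$
In either class, $w<0$ implies $\log r\le mw$. Therefore $m\,\mathbb E_Q[w;w<0]\ge\mathbb E_P[r\log r;r<1]\ge-1/e$. This proves (iii). ∎

Put $x=\mu cL$. The claimed upper bound exceeds one when $x\le2$, so assume $x>2$. In either class, (8) gives
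$$m[w]_+\le[\log r]_+\le M[w]_+.\tag{9}$$
By Jensen's inequality, $\mathbb E_{Q_\pm}[\log r_\pm;\text{outlier}]\ge\kappa_\pm\log(\kappa_\pm/\epsilon)\ge\kappa_\pm L-1/e$. Define
$$\Delta=m(b-a),\qquad S=m\sum_\pm\mathbb E_{Q_\pm}\big[[w_\pm]_+;\text{clean}\big].$$
Lemma 5 and (9) yield $\Delta\ge S+x-4/e-o(1)$. In particular, $\Delta>0$ for large $n$.

Let $N_\pm$ be the measure $\max\{1,r_\pm\}P_\pm$ restricted to clean points. It has mass at most $2$, and it agrees with $Q_\pm$ on clean points with $w_\pm\ge0$. A pair with $g(x_-)\ge g(x_+)$ satisfies
$$H:=m[w_-(x_-)]_++m[w_+(x_+)]_+\ge\Delta.$$
By (9), the probability of such clean pairs is at most
$$\int_{H\ge\Delta}e^{-H}\,d(N_-\otimes N_+)\le\frac{e^{-\Delta}}{1+\Delta}\int(1+H)\,d(N_-\otimes N_+)\le(4+2S)\Psi(\Delta).$$
Now $(4+2S)e^{-S}\le4$, and pairs containing an outlier have probability at most $2\epsilon$. Hence
$$\limsup_n\operatorname{err}(f_n)\le2\epsilon+4\Psi(x-4/e)\le2\epsilon+35\Psi(x).$$
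Finally, $\epsilon/\Psi(x)\le(1+cL)e^{-(1-c)L}\le1/(1-c)$, which gives the theorem. ∎

## C Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* Suppose the conclusion fails. Then $J(s)=\sum_i\nu_i\int_s^{s+d_i}V(t)\,dt$ is nondecreasing. Monotonicity of $V$ gives $\int_s^{s+d}V\ge dV(s)$ for either sign of $d$. Thus $J(s)\ge V(s)\sum_i\nu_id_i\to+\infty$ as $s\to-\infty$, a contradiction. ∎

For Theorem 2, subtract a constant so that $\inf\ell=0$. Write $A(t)=\ell(-t)$ and $B(t)=\ell(t)$ for the costs of assigning the value $t$ to a negative and a positive example. If $\ell$ is positive and bounded, Lemma 4 with $\delta=1/2$ gives error at least $3/8$. Three cases remain.

In the first two, $\ell$ is unbounded. A bound on the risk then bounds negative atoms from above and positive atoms from below, and (4) bounds all values. Sublevel sets are therefore compact. It suffices to exhibit strictly misranked pairs at every minimizer, since these persist in a neighborhood.

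### C.1 Positive losses with $\ell(-t)/t\to\infty$

**Supporting lines.** For $z>0$, let $\mathcal S(z)$ be the nonempty compact set of minimizers of $A(t)-zt$. Denote its least and greatest elements by $U(z)$ and $\bar U(z)$. Comparing optimality inequalities gives $\bar U(z)\le U(z')$ for $z<z'$. Limits of minimizers are minimizers, so $U(z)$ and $\bar U(z)$ are the left and right limits of $U$ at $z$.

As $z\to0$, we have $U(z)\to-\infty$, since a finite limit would minimize $A$. As $z\to\infty$, we have $U(z)\to\infty$, since $U(z)\le t$ implies $A(t+1)\ge z$.

**A misranked configuration.** Put
$$\rho=\frac{1-c}{2+2cL},\qquad\delta=\frac\rho2\,\epsilon^{c/(1-\rho)}\ge\frac{1-c}{4e}\Psi(cL).$$
We use three types of negative atoms, the third type marked. Their weights and coefficients are
$$p=(1-\epsilon-\delta,\ \delta,\ \epsilon),\qquad\nu=(1-\kappa-\rho,\ \rho,\ \kappa).$$
Let $r_i=\nu_i/p_i$. At $\kappa=c$ we have $r_1\le2$, and so
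$$\nu_1\log r_1+\nu_3\log r_3<(1-\rho)\log2+cL=(1-\rho)\log r_2.$$
Fix $\kappa$ slightly larger than $c$, so that $\nu_1>0$ and $\sum_i\nu_i\log(r_i/r_2)<0$ still hold. Lemma 1 with $V(s)=U(e^s)$ provides $z_0>0$ such that
$$b_0:=\sum_i\nu_iU(z_0r_i)<U(z_0r_2).\tag{10}$$

**Blocks without a duality gap.** We use the standard convexification of separable problems; compare [12]. Define
$$F(b)=\sup_{z>0}\Big\{zb+\sum_ip_i\min_t\,[A(t)-zr_it]\Big\}.$$
By the properties of $U$, every $b\in\mathbb R$ can be written as
$$b=\sum_i\nu_i\big[(1-\tau)U(zr_i)+\tau\bar U(zr_i)\big]\tag{11}$$
for some $z>0$ and $\tau\in[0,1]$. Form a block $\mathcal B(b)$ by splitting each negative type into two atoms, dividing both weight and coefficient in the proportions $1-\tau$ and $\tau$. Discard atoms of weight zero and add one positive atom.

Consider any admissible vector of this block, with positive value $b'$. For every $z'>0$, its negative-class cost is
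$$\sum_jp_jA(f_j)=z'b'+\sum_jp_j\,[A(f_j)-z'r_jf_j],\tag{12}$$
where $j$ runs over the split atoms. This cost is therefore at least $F(b')$. At $b'=b$, the values appearing in (11) give equality, and the supremum defining $F(b)$ is attained at $z$.

It follows that $F$ is finite, nonnegative and convex, with a positive subgradient at every point. So $F$ is strictly increasing and tends to infinity. Also, $z_0$ is a subgradient at $b_0$.

**Two blocks.** For $\lambda>0$, let $\mathcal T(\lambda)$ be the nonempty compact set of minimizers of $F+\lambda B$. If $\lambda<\lambda'$, $b\in\mathcal T(\lambda)$ and $b'\in\mathcal T(\lambda')$, the two optimality inequalities give $B(b')\le B(b)$ and then $F(b)\le F(b')$. Hence $b\le b'$.

For small $\lambda$, comparison with $b_0-1$ shows that $\mathcal T(\lambda)$ lies below $b_0$. For large $\lambda$, comparison with a point where $B<B(b_0)$ shows that it lies above $b_0$. Thus there is a $\lambda$ with
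$$\mathcal T(\lambda)\subset(-\infty,b_0],\qquad\mathcal T(2\lambda)\subset(b_0,\infty).$$
Choose $b_1\in\mathcal T(\lambda)$ and $b_2\in\mathcal T(2\lambda)$. Combine $\mathcal B(b_1)$ and $\mathcal B(b_2)$, giving their positive atoms weights $\lambda$ and $2\lambda$. By Lemma 2, this yields a distribution in $\mathcal P(\gamma,\epsilon)$ with at most 14 atoms.

At any minimizer, each block's positive value $b$ lies in the corresponding set $\mathcal T$, and its negative-class cost equals $F(b)$. In the second block, let $z$ attain the supremum defining $F(b)$. Since $b>b_0$, monotonicity of subgradients gives $z\ge z_0$. Equality in (12) puts every atom of type 2 in $\mathcal S(zr_2)$. By (10), these atoms lie strictly above $b_0$, and hence above the positive atom of the first block.

The two class-conditional masses involved are $\delta/2$ and $1/3$. The error is therefore at least $\delta/6\ge(1-c)\Psi(cL)/(24e)$.

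### C.2 Positive unbounded losses with $\liminf\ell(-t)/t<\infty$

Let $\omega=(1-c)/3$ and $\delta=\omega^3/4$. Use a block with negative values $a,o$, positive values $b,b'$, and relation
$$2\omega a+(1-2\omega)o=(1-\omega)b+\omega b'.$$
The atom $o$ is marked, and $1-2\omega>c$. For $\lambda>0$ and $w\in(1,2)$, assign weights so that the cost is
$$\Phi=(1-\epsilon)A(a)+\epsilon A(o)+\lambda wB(b)+\lambda\delta B(b').$$
Constant scores give $\min\Phi\le H(\lambda):=\inf_t[A(t)+3\lambda B(t)]$, which tends to zero with $\lambda$. Choose $\lambda_0$ with $H(\lambda_0)<\epsilon A(0)$, and let $\lambda_k=2^{-k}\lambda_0$. At each $\lambda_k$, every minimizer has $a,o<0$.

The function $w\mapsto\min\Phi$ is concave, and each minimizer supplies the supergradient $\lambda_kB(b)$. Choose a point $w_k$ of differentiability. Then all minimizers of *block $k$*, with parameters $(\lambda_k,w_k)$, share one value $\beta_k=B(b)$.

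Call a minimizer *ordered* if $b'\ge a$. An ordered minimizer satisfies $(1-\omega)b\le\omega a+(1-2\omega)o$. Since $1-2\omega\ge\omega$ and $a,o<0$, this gives
$$b\le\max\{a,o\},\qquad\min\{a,o\}\ge b/\omega.\tag{13}$$
If some block $k$ has no ordered minimizer, it alone forces error at least $(1-\epsilon)\delta/(w_k+\delta)\ge\delta/4$. Otherwise, (13) gives $\epsilon A(b)\le H(\lambda_k)\to0$ along ordered minimizers. Then $b\to-\infty$ and $\beta_k\to\infty$.

Choose $T>0$ such that
$$B(-T)>\max\{\beta_0,4B(0)\},\qquad B(-T/\omega^3)\le\frac2{\omega^3}B(-T).$$
Such a $T$ exists. If the second inequality failed for all large $T$, iteration and monotonicity would give $B(-T)/T\to\infty$.

We claim that an ordered minimizer with $B(b)\ge B(-T)$ has $b<-T/\omega$. Otherwise (13) gives $a,o\ge-T/\omega^2$. Keep $a,o$, move $b$ to $0$, and adjust $b'$ to preserve the relation. The new $b'$ is at least $-T/\omega^3$. The new positive-class cost is at most
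$$\lambda_k\big[2B(0)+\tfrac12B(-T)\big]<\lambda_kB(-T),$$
while the old one was at least $\lambda_kB(-T)$. This contradicts minimality.

Now choose $k$ with $\beta_k<B(-T)\le\beta_{k+1}$, and combine blocks $k$ and $k+1$. Consider any minimizer. If either block is not ordered, it has $a>b'$. If both are ordered, block $k$ has $b>-T$ and hence $a>-T/\omega$, whereas block $k+1$ has $b<-T/\omega$.

In every case, an unmarked negative atom lies strictly above a positive atom. Their class-conditional masses are at least $3/8$ and $\delta/8$. The error is at least $3\delta/64=(1-c)^3/2304$.

### C.3 Losses that attain their infimum

If $A(t)=B(t)=0$ for some $t$, the constant score $t$ is a minimizer for every distribution and has error $1/2$. Otherwise, $t_0=\max\{t:A(t)=0\}$ is finite and $B(t_0)>0$.

Take negative atoms $a,o$ with masses $1-\epsilon,\epsilon$ and coefficients $1-\kappa,\kappa$, the second one marked. Take positive atoms $b_1,b_2$ with masses $1/2$ and coefficients $\rho,1-\rho$. Set $a=o=t_0$ and place $b_1$ at a zero of $B$. Then $b_2\to t_0$ as $\rho\to0$. We can therefore fix $\rho\le1/2$ so that $R^*<\frac23\pi B(t_0)$ for every $\pi$.

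Choose $\zeta>0$ with $B(t_0+\zeta)\ge\frac23B(t_0)$. Then choose $\pi$ so small that $(1-\pi)\epsilon A(t_0+\rho\zeta)>\pi B(t_0)$. Every score with risk below $\frac23\pi B(t_0)$ has
$$\max\{b_1,b_2\}>t_0+\zeta,\qquad a,o\le t_0+\rho\zeta.$$
By (4), $\min\{b_1,b_2\}<t_0$. If $a<t_0$, raise $a$ to $t_0$ and raise the larger positive value to restore (4). The risk does not increase. We obtain a minimizing sequence with error at least $(1-\epsilon)/2\ge3/8$. This completes the proof of Theorem 2. ∎

## D Proof of Theorem 3

In this appendix $o(1)$ refers to $\epsilon\to0$. For $\alpha\le1$, define
$$\varphi(t)=\min\{t,0\}+q[t]_+,\qquad\psi(t)=q\min\{t,0\}+[t]_+.$$
By (5), the functions $\log u-\varphi$ and $\log v+\psi$ are bounded. For $\alpha<1$ and $a<b$, let
$$d_-(a)=\varphi^{-1}(\varphi(a)+1)-a,\qquad d_+(b)=b-\psi^{-1}(\psi(b)-1),$$
$$D(a,b)=\min_{a\le t\le b}\,[\varphi(t)-\varphi(a)+\psi(b)-\psi(t)].$$
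We first show that, for $\alpha<1$, the exponent is the minimum of $D(a,b)$ subject to
$$-\xi\le\varphi(a)+\psi(b)\le0,\qquad b-a\ge c\min\{d_-(a),d_+(b)\}.\tag{14}$$

**Solving the program.** Feasibility forces $a<0$. Write $a=-x$ and $\varphi(a)+\psi(b)=-s$, with $0\le s\le\xi$. Then $\psi(b)=x-s$ and $[b]_+\le x$. With
$$k(y)=\min\{y,1\}+[1-y]_+/q,$$
we have $d_-(a)=k(x)$ and $d_+(b)=k([b]_+)$. Also, $\varphi(t)-\psi(t)=(q-1)|t|$.

If $q\le1$, then $k$ is nonincreasing. The minimum defining $D$ occurs at $t=a$, so $D=(1+q)x-s$. The second constraint in (14) becomes
$$\min\{2x-s,\ x+(x-s)/q\}\ge c\max\{1,\ x+(1-x)/q\}.$$
These four linear inequalities say that $x$ is at least each fraction in (2), with $s$ in place of $\xi$. Each resulting bound on $D$ is nonincreasing in $s$. Taking $s=\xi$ gives (2).

If $q>1$, then $k$ is nondecreasing. The minimum occurs at $t=\min\{b,0\}$, so $D=b-a=b+\psi(b)+s$. This expression has slope at least $2$ in $b$, while $ck([b]_+)$ has slope less than $1$. The optimum is therefore at the unique solution of $b+\psi(b)+s=ck([b]_+)$, where
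$$[b]_+=\frac{[c-qs]_+}{2q+c(1-q)}<1.$$
Thus $D=ck([b]_+)$ is nonincreasing in $s$, and $s=\xi$ gives (3). Both values are continuous in $\xi$.

**Upper bound for $\alpha<1$.** Assume $\pi\le1/2$ and, by (7), $R^*>0$. Apply Lemma 5 far enough along the sequence that its error terms are below $1/L$. Denote the two numbers it provides by $aL$ and $bL$. Part (i) gives the first constraint in (14) up to $o(1)$.

In each class, outliers with $r_\pm\le e^{L-\sqrt L}$ have $Q_\pm$-mass at most $e^{-\sqrt L}$. Every other outlier has $w_\pm\ge(d_\pm-o(1))L$, because $\varphi^{-1}$ and $\psi^{-1}$ are Lipschitz. Since $d_\pm\in[1/M,1/m]$, parts (ii) and (iii) give the second constraint up to $o(1)$.

For a pair with $g(x_-)\ge g(x_+)$, take $t$ to be the projection of $g(x_+)/L$ onto $[a,b]$. This gives
$$[\log r_-(x_-)]_++[\log r_+(x_+)]_+\ge(D(a,b)-o(1))L.$$
Each measure $\max\{1,r_\pm\}P_\pm$ has mass at most $2$, so $\operatorname{err}(g)\le4\epsilon^{D(a,b)-o(1)}$. All error terms are uniform in the distribution.

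Finally, $D\ge m(b-a)$, and the first constraint bounds $(a,b)$ whenever $b-a$ is bounded. Passing to convergent subsequences therefore gives $D(a,b)\ge E-o(1)$.

**Lower bound for $\alpha<1$.** Take an optimizer of (14) for some $\xi'\in(0,\xi)$, and suppose $d_-(a)\le d_+(b)$. Increase $b$ slightly, so that $o=a+(b-a)/c$ satisfies
$$\varphi(o)-\varphi(a)>1,\qquad|\varphi(a)+\psi(b)|<\xi.\tag{15}$$
Let $t$ attain $D(a,b)$, and put $\rho=1/L$ and $\kappa=c+1/L$. Apply Lemma 3 with the following atoms:

- negative values $aL$ and $tL+1$, with coefficients $1-\kappa-\rho$ and $\rho$;
- positive values $tL$ and $bL$, with coefficients $\rho$ and $1-\rho$;
- a marked negative atom with coefficient $\kappa$, whose value is determined by (4).

The marked value divided by $L$ tends to $o$. By (15), its class-conditional mass is below $\epsilon$ for small $\epsilon$. The prior odds are $\epsilon^{-\varphi(a)-\psi(b)+o(1)}$, so both priors exceed $\epsilon^\xi$.

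The atoms at $tL+1$ and $tL$ are misranked. Their class-conditional masses are $\epsilon^{\varphi(t)-\varphi(a)+o(1)}$ and $\epsilon^{\psi(b)-\psi(t)+o(1)}$, so the error is at least $\epsilon^{D(a,b)+o(1)}$.

If instead $d_+(b)<d_-(a)$, decrease $a$ slightly and put the marked atom in the positive class. Its scaled value tends to $b-(b-a)/c$, and the same computation applies. Letting the perturbation vanish and $\xi'\uparrow\xi$ proves the lower bound.

**The case $\alpha\ge1$.** Since $\ell^\alpha\le\ell^1$, we have $R^*\le R(Lh/\gamma)\le\epsilon(2+L/\gamma)$. Inequality (7), which holds for every $\alpha$, gives the upper bound.

For $\alpha>1$, apply Lemma 4 with $t=0$, $\pi=\epsilon^\xi$ and $\delta=\ell^\alpha(0)\min\{1,\epsilon/\pi\}/(5K)$. This gives the lower bound.

For $\alpha=1$, use the five-atom construction above with $t=a=-1-\eta$ and $b=[1-\xi]_++2\eta$. For small $\eta>0$, condition (15) holds and the error is at least $\epsilon^{b+o(1)}$. Let $\eta\to0$. ∎

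### D.1 Proof of Corollary 2

We have $E(1/2,\xi)=c$ and $E(1,\xi)=[1-\xi]_+$. For $q>1$, we found that $E=ck([b]_+)$ with $[b]_+<1$, so $E<c$.

For $0<q<1$, the first three fractions in (2) each give a value below $c$. For the fourth, let $N=\max\{1,\xi+c\}$. Then $q\xi+c\le N(q+c(1-q))$, and
$$2q+c(1-q)-(1+q)\big(q+c(1-q)\big)=q(1-q)(1-c)>0.$$
Hence the fourth fraction gives a value below $N-\xi=\max\{1-\xi,c\}$. ∎
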